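\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}

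\title{Stochastic optimization with vanishing friction:\\
a sharp condition for convergence from every initial point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic momentum algorithm of Barakat, Bianchi, Hachem and
Schechtman, which includes the stochastic heavy ball, \textsc{Adam} and the
stochastic Nesterov method (S-NAG). Their general convergence theorem requires
the friction $r_n$ to have a positive limit. We replace this requirement by a
necessary and sufficient one. For a strict saddle objective with countably many
saddles and a noise with nondegenerate covariance, the iterates come to rest on
the set of local minimizers with probability one if
$\sum_n\gamma_{n+1}r_n=\infty$, where $\gamma_n$ is the stepsize, and with
probability zero otherwise. This holds from every initial point, even if the
noise takes finitely many values. When the noise is only assumed to excite the
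saddles, the same condition suffices up to a logarithmic factor. Continua of
saddles are also treated. The proofs rely on a result of separate interest: the
probability of every asymptotic event depends continuously on the initial point.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\xi$ be a random variable with values in a measurable space $\Xi$, and let
$f:\RR^d\times\Xi\to\RR$. We look for a local minimizer of the possibly
non-convex function $F(x)=\EE_\xi f(x,\xi)$, using only the gradients
$\nabla f(\cdot,\xi_n)$ along an i.i.d.\ sample $(\xi_n)$.

Barakat, Bianchi, Hachem and Schechtman \cite{bbhs} analyzed a recursion which
contains the stochastic heavy ball, \textsc{Adam} and S-NAG. At each step the
momentum is multiplied by $1-\gamma_{n+1}r_n$, where $\gamma_n$ is the stepsize
and $r_n$ acts as a friction. Call \emph{trap} a critical point at which the
Hessian of $F$ has a negative eigenvalue. The convergence, stability and trap
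avoidance theorems of \cite{bbhs} combine as follows. Suppose that $r_n$ has a
positive limit, that $F$ has countably many critical points, each of which is a
local minimizer or a trap, and that the noise excites the traps. Then the
iterates converge almost surely to a local minimizer. The only vanishing friction
considered in \cite{bbhs} is that of S-NAG, and the convergence proof given for
it has a gap (see Section~\ref{sec:rel1}).

When $r_n\to0$, the limiting differential equation conserves energy, so the ODE
method no longer confines the cluster points to the critical set. The iterates
could wait near a trap, make an excursion, come back, and repeat this forever.
An excursion at step $n$ costs an energy of order $r_n$, so infinitely many of
them are affordable if they are sparse enough. Knowing that a trap is not the
\emph{limit} of the iterates does not exclude this behavior.

Our main result, Th.~\ref{th:main}, states that for a noise with nondegenerate
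covariance, the exact condition for convergence to the local minimizers is
\[
\sum_n\gamma_{n+1}r_n=\infty .
\]
The initial point is arbitrary and the noise need not have a density, so the law
of each iterate may be finitely supported. Th.~\ref{th:deg} deals with noises
which only satisfy the excitation condition of \cite{bbhs}. Both theorems apply
to S-NAG with any friction parameter. For \textsc{Adam} with stepsizes $n^{-a}$,
$1/2<a<1$, Th.~\ref{th:deg} also removes the countability and Sard-type
assumptions of \cite{bbhs}.

The strategy is to bound the time spent near the traps between two excursions,
and to deduce that the excursions would cost an infinite energy. A comparison of
two independent runs bounds this time by $\log(1/\gamma_n)$. A volume argument
bounds it by the accumulated friction, which is what the sharp condition
requires, but only for almost every initial point. We pass to every initial point
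through a continuity theorem (Th.~\ref{th:cont}), proved by steering one run
towards another with a slightly biased sampling.

\medskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:algo} presents the algorithm and the convergence theorems.
Section~\ref{sec:traps} contains the continuity theorem and the results on traps.
The corresponding proofs are in Sections~\ref{sec:pf-algo}
and~\ref{sec:pf-traps}.

\medskip
\noindent\textbf{Notations.}
Products $x\odot y$, powers $x^{\odot a}$, quotients, square roots and
inequalities of vectors are componentwise. We write $B(z,\delta)$ for an open
Euclidean ball of the state space and $\Leb$ for the Lebesgue measure. The
positive constants $c,C$ may change from line to line. In pathwise arguments they
may depend on the outcome.

\section{Stochastic Algorithms}\label{sec:algo}

\subsection{General algorithm}

Let $\mu$ be the law of $\xi$. We assume that $f$ is measurable, that
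$f(\cdot,\xi)$ is of class $\mathcal C^1$, and that
$\nabla F=\EE_\xi\nabla f(\cdot,\xi)$. Given $\varepsilon>0$ and
$(v_0,m_0,x_0)\in\RR_+^d\times\RR^d\times\RR^d$, the algorithm of \cite{bbhs} is
\begin{equation}\label{eq:algo}
\begin{cases}
v_{n+1}=(1-\gamma_{n+1}q_n)v_n+\gamma_{n+1}p_n\nabla f(x_n,\xi_{n+1})^{\odot2},\\
m_{n+1}=(1-\gamma_{n+1}r_n)m_n+\gamma_{n+1}h_n\nabla f(x_n,\xi_{n+1}),\\
x_{n+1}=x_n-\gamma_{n+1}m_{n+1}/\sqrt{v_{n+1}+\varepsilon},
\end{cases}
\end{equation}
with deterministic coefficients. We treat two cases together. In the
\emph{adaptive} case, $p_n,q_n>0$, the state space is
$\cZ=\RR_+^d\times\RR^{2d}$, and we set
$\Gamma=(\nabla f^{\odot2},\nabla f)$ and
$S(x)=\EE_\xi\nabla f(x,\xi)^{\odot2}$. In the \emph{non-adaptive} case,
$p_n=q_n=0$. Then $v_n$ is a constant which we drop from the state,
$\cZ=\RR^{2d}$, $\Gamma=\nabla f$, and all the $v$-components below are to be
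ignored.

\begin{assumption}\label{as:F}
The following holds.
\begin{itemize}
\item[i)] $F$ is coercive and of class $\mathcal C^2$, $\nabla F$ is Lipschitz,
and $\EE_\xi\|\nabla f(x,\xi)\|^2\le C(1+F(x)-\inf F)$.
\item[ii)] For each compact set $\cK$ there is $C_\cK$ such that, for
$x,x'\in\cK$,
\[
\EE_\xi\|\Gamma(x,\xi)\|^4\le C_\cK,\qquad
\EE_\xi\|\Gamma(x,\xi)-\Gamma(x',\xi)\|^2\le C_\cK\|x-x'\|^2 .
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:coef}
The following holds.
\begin{itemize}
\item[i)] $\gamma_n>0$, $\sum_n\gamma_n^2<\infty$, and
$0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le C_\gamma$ for some constant $C_\gamma$.
\item[ii)] $(h_n)$ and $(r_n)$ are non-increasing, with limits $h_\infty>0$ and
$r_\infty\ge0$.
\item[iii)] In the adaptive case, $\gamma_{n+1}q_n\le1$,
$\limsup q_n/r_n<4$, $p_n/q_n\to\kappa\in\RR_+$, and
$p_{n+1}/p_n=1+O(\gamma_n)$.
\end{itemize}
\end{assumption}

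The stepsizes $\gamma_0n^{-a}$ with $1/2<a\le1$ are admissible. The elapsed time
and the accumulated friction are
\[
\tau_n=\sum_{k=1}^n\gamma_k,\qquad R_n=1+\sum_{k=0}^n\gamma_{k+1}r_k .
\]

\subsection{A necessary and sufficient condition on the friction}

Denote by $\cM$ the set of local minimizers of $F$ and by $\cT$ the set of its
traps.

\begin{assumption}\label{as:ss}
Every critical point of $F$ belongs to $\cM\cup\cT$.
\end{assumption}

\begin{assumption}\label{as:geo}
One of the following conditions holds.
\begin{itemize}
\item[i)] $\cT$ is totally disconnected (for instance, finite or countable).
\item[ii)] Each critical point $x_\star$ has a neighborhood on which
$|F-F(x_\star)|\le C\|\nabla F\|^\beta$ for some $C$ and some $\beta\in(1,2)$.
Moreover, $(h_n)$ is constant, $(r_nR_n)$ is eventually non-increasing, and
$\sum_n\gamma_n^2R_n^2<\infty$.
\end{itemize}
\end{assumption}

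The inequality in ii) is that of \L ojasiewicz. It holds when $F$ is real
analytic or semialgebraic \cite{kur}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:F} and~\ref{as:coef} hold, and let $\Cov\Gamma(x,\xi)$ be
positive definite for every $x$. For every initial point, the iterates
\eqref{eq:algo} are almost surely bounded, and the following alternative holds.
\begin{itemize}
\item[i)] If $\sum_n\gamma_{n+1}r_n<\infty$, then $\PP(m_n\to0)=0$.
\item[ii)] If $\sum_n\gamma_{n+1}r_n=\infty$ and Assumptions~\ref{as:ss}
and~\ref{as:geo} hold, then almost surely
\begin{equation}\label{eq:conv}
m_n\to0\qquad\text{and}\qquad\dist(x_n,\cM)\to0 .
\end{equation}
If in addition $\cM$ is totally disconnected, then $x_n$ converges to a point
$x_\infty\in\cM$, and $v_n\to\kappa S(x_\infty)$ provided that
$\sum_n\gamma_{n+1}q_n=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The friction may be as small as $1/(\tau_n\log\tau_n)$. Finite sums are allowed.
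In the non-adaptive case, the covariance condition then means that at each point
the gradients of the summands do not lie in an affine hyperplane.
\end{remark}

\subsection{Degenerate noise}

Let $z_\star=(v_\star,0,x_\star)\in\cZ$ with $x_\star\in\cT$, and let
$V=\diag((v_\star+\varepsilon)^{\odot-1/2})$. Let $\Pi_u$ be the spectral
projector of $V^{1/2}\nabla^2F(x_\star)V^{1/2}$ for its negative eigenvalues. We
call $z_\star$ an \emph{excited trap} if
\[
\Pi_uV^{1/2}\Cov(\nabla f(x_\star,\xi))V^{1/2}\Pi_u\ne0 .
\]
This is the noise condition of \cite[Sec.~4.2]{bbhs}.

\begin{theorem}\label{th:deg}
Let Assumptions~\ref{as:F} to~\ref{as:ss} hold. Assume that every
$(v,0,x)\in\cZ$ with $x\in\cT$ is an excited trap. If $\inf_nq_n>0$, this is only
required for $v=\kappa S(x)$. Set $\ell_n=\log(e+1/\gamma_n)$ and assume one of
the following:
\begin{itemize}
\item[(a)] $\cT$ is totally disconnected and
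$\sum_n\gamma_{n+1}r_n/\ell_n=\infty$;
\item[(b)] $\sum_n\gamma_{n+1}r_n/\ell_n^2=\infty$;
\item[(c)] Assumption~\ref{as:geo}-ii) holds and $\ell_n=O(R_n)$.
\end{itemize}
Then the conclusions of Th.~\ref{th:main}-ii) hold for every initial point.
\end{theorem}

\begin{remark}
Since $\ell_n=O(\tau_n)$, the series in (a) diverges whenever $r_\infty>0$, which
is the setting of \cite{bbhs}. Condition (b) puts no restriction on $\cT$. It
holds for $\gamma_n=\gamma_0n^{-a}$ with $1/2<a<1$ and
$r_n\ge c\tau_n^{-\theta}$ with $0\le\theta<1$, hence for \textsc{Adam}. We do
not know whether the factor $\ell_n$ in (a) can be removed.
\end{remark}

\subsection{Stochastic Nesterov's Accelerated Gradient (S-NAG)}

S-NAG is the non-adaptive algorithm with $v_n+\varepsilon=1$, $h_n=1$ and
$r_n=\alpha/\tau_n$ for $n\geq1$ (we set $r_0=r_1$).

\begin{corollary}\label{cor:nag}
Let $\alpha>0$ and $\gamma_n=\gamma_0n^{-a}$ with $1/2<a\le1$. Let
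Assumptions~\ref{as:F} and~\ref{as:ss} hold. Suppose that $\cT$ is totally
disconnected, or that $F$ is real analytic or semialgebraic. Suppose also either
that $\Cov\nabla f(x,\xi)$ is positive definite for all $x$, or that $a<1$ and
all traps are excited. Then S-NAG satisfies \eqref{eq:conv} almost surely, from
every initial point.
\end{corollary}

\subsection{Related works}\label{sec:rel1}

The general convergence theorem \cite[Th.~3.1]{bbhs} assumes $r_\infty>0$. Its
conclusion is convergence to the critical set. For that conclusion it allows
degenerate saddles, objectives which are not $\mathcal C^2$ and, for bounded
iterates, stepsizes which are not square summable. We do not cover these
situations. What we improve is the convergence to local minimizers which it gives
together with \cite[Th.~3.2 and Sec.~4.2]{bbhs}. Compared with that statement, we
need $F\in\mathcal C^2$ instead of $\mathcal C^3$. On the other hand, we ask for
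more regular stepsizes, and for a Lipschitz condition in mean square rather than
in mean.

According to \cite[Th.~3.3]{bbhs}, bounded S-NAG iterates approach the critical
set with no lower bound on the noise. The proof \cite[Secs.~5.2 and~6.3]{bbhs}
uses a square root change of time to identify the Nesterov flow with a heavy ball
flow, both restarted at a large time. This change of time does not commute with
time shifts, so the identification is not valid. In fact the argument never uses
$\alpha>0$, whereas the conclusion fails for $\alpha=0$ and $F(x)=x^2/2$. We do
not rely on that statement.

Cabot, Engler and Gadat \cite{ceg} studied $\ddot x+r(t)\dot x+\nabla F(x)=0$ and
brought out the role of the condition $\int^\infty r=\infty$. With finitely many
critical points, they showed that the energy tends to a critical value. In
dimension one, they obtained convergence to a local minimum from an open dense
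set of initial conditions. Gadat, Panloup and Saadane \cite[Th.~2]{gps} consider
a non-adaptive stochastic scheme with $h_n=r_n=c/\tau_n$, related to S-NAG by a
change of scale. Their result on local minima concerns this particular schedule,
and requires an elliptic sub-Gaussian noise, locally finite critical levels and
stepsizes $n^{-a}$ with $a<1/3$. Gitman et al.\ \cite{glzx} let the momentum
parameter tend slowly to one, and only address first-order stationarity.

\section{Avoidance of Traps}\label{sec:traps}

\subsection{A continuity result for asymptotic events}

As in \cite{bbhs}, we shift the last component and set $Z_n=(v_n,m_n,x_{n-1})$
for $n\ge1$. This is a time-inhomogeneous Markov chain on $\cZ$. Let $\PP_{n,z}$
be its law when it starts from $z$ at time $n$. A Borel set $\cA$ of sequences in
$\cZ$ is \emph{asymptotic} if two sequences whose difference tends to zero are
always both in $\cA$ or both outside $\cA$.

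\begin{theorem}\label{th:cont}
Let Assumptions~\ref{as:F} and~\ref{as:coef} hold, and let $\Cov\Gamma(x,\xi)$ be
positive definite for every $x$. Then, for all $n\ge1$ and $z\in\cZ$,
\[
\lim_{z'\to z}\ \sup_{\cA\text{ asymptotic}}
|\PP_{n,z'}(\cA)-\PP_{n,z}(\cA)|=0 .
\]
In particular, an asymptotic event which is almost sure from Lebesgue-almost
every starting point is almost sure from every starting point.
\end{theorem}

\begin{remark}
When $\Xi$ is finite, the laws of $Z_k$ under $\PP_{n,z}$ and $\PP_{n,z'}$ can be
mutually singular for every $k$. The regularization only appears in the limit.
\end{remark}

\subsection{Application to the rest points of the algorithm}

Define the \emph{rest set} $\cR$ as the random set of cluster points $(v,m,x)$ of
$(Z_n)$ such that $m=0$ and $\nabla F(x)=0$. The next two theorems do not use
Assumption~\ref{as:ss}. They exclude convergence to a trap, and they also exclude
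an endless sequence of excursions between traps.

\begin{theorem}\label{th:rest1}
Let the assumptions of Th.~\ref{th:cont} and Assumption~\ref{as:geo} hold, and
let $\sum_n\gamma_{n+1}r_n=\infty$. For every initial point, almost surely, $\cR$
contains a point $(v,0,x)$ with $x\notin\cT$.
\end{theorem}

\begin{theorem}\label{th:rest2}
Let Assumptions~\ref{as:F} and~\ref{as:coef} hold, together with one of the
conditions (a), (b), (c) of Th.~\ref{th:deg}. For every initial point, almost
surely, $\cR$ contains a point which is not an excited trap.
\end{theorem}

\subsection{Related works}

Non-convergence to unstable equilibria goes back to Pemantle \cite{pem} and
Brandi\`ere and Duflo \cite{bd}. It was extended to unstable sets in
\cite{ben,mhkc} and to non-autonomous drifts in \cite{bbhs}, and its assumptions
were weakened by Raimond and Tarr\`es \cite{rt}. For a randomly drawn initial
point, Mu\c sat and Boumal \cite{mb} treat deterministic non-autonomous
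iterations, and Qiu, Ma, Milzarek and Zhang \cite{qmmz} treat stochastic ones
without excitation. These results concern trajectories which eventually stay near
the unstable set. Here we must also handle trajectories which leave it infinitely
often.

Several of our tools have known ancestors. Comparing two runs to show that the
points which linger near a saddle form a thin set is an idea of Jin et al.\
\cite{jin}. Logarithmic exit times are classical for diffusions with small noise
\cite{kif}. Lem.~\ref{lem:vol} is a discrete form of Liouville's formula.
Steering one copy of a process towards another at a finite entropy cost is the
asymptotic coupling method, see \cite{hms} and the references therein. It is
usually applied by translating a Gaussian noise. An atomic noise cannot be
translated, so we reweight it. This creates a new error, whose entropy cost turns
out to be of order $\sum_n\gamma_n^2$.

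\section{Proofs for Section~\ref{sec:algo}}\label{sec:pf-algo}

\subsection{Preliminaries}

Assumptions~\ref{as:F} and~\ref{as:coef} are in force from now on, and we take
$\inf F=0$. We write $\EE_n$ for the conditional expectation given the past up to
step $n$, and $J(n,T)=\min\{k\ge n:\tau_k-\tau_n\ge T\}$.
Assumption~\ref{as:coef}-i) gives $\tau_n\to\infty$ and
\begin{equation}\label{eq:steps}
0\le\gamma_n-\gamma_{n+1}\le C\gamma_n^2,\qquad
0\le\log(\gamma_n/\gamma_k)\le C(\tau_k-\tau_n)\quad(k\ge n).
\end{equation}
For $z=(v,m,x)$, let $\chi_n(z)=x-\gamma_nm/\sqrt{v+\varepsilon}$, so that
$x_n=\chi_n(Z_n)$. Let $U=(U^v,U^m)=\Gamma-\EE_\xi\Gamma$. Then
\begin{equation}\label{eq:Z}
Z_{n+1}=Z_n+\gamma_{n+1}\big(g_n(Z_n)+\eta_{n+1}\big),
\end{equation}
where $\eta_{n+1}=(p_nU^v(x_n,\xi_{n+1}),\,h_nU^m(x_n,\xi_{n+1}),\,0)$ and
\[
g_n(z)=\Big(p_nS(\chi_n(z))-q_nv,\ \ h_n\nabla F(\chi_n(z))-r_nm,\ \
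-\frac{\gamma_n}{\gamma_{n+1}}\frac m{\sqrt{v+\varepsilon}}\Big).
\]
All the coefficients are bounded. By Assumption~\ref{as:F}-ii), $\Cov\Gamma$ is
continuous and $g_n$ is locally Lipschitz, uniformly in $n$.

We use the energy of \cite{bbhs} with a shifted index. Set
$D_n=(v_n+\varepsilon)^{\odot-1/2}$ and
\[
P_n=\tfrac12\ps{D_n,m_n^{\odot2}},\qquad W_n=h_nF(x_{n-1})+P_n,\qquad
\pi_{n,k}=\prod_{j=n}^{k-1}(1-\gamma_{j+1}q_j).
\]

\begin{lemma}\label{lem:energy}
For every starting time and point, the following holds almost surely. The
sequence $(Z_n)$ is bounded, $W_n$ has a finite limit $W_\infty$, the series
$\sum_n\gamma_{n+1}\eta_{n+1}$ converges, $Z_{n+1}-Z_n\to0$, and
\begin{equation}\label{eq:diss}
\sum_n\gamma_{n+1}r_n\|m_n\|^2<\infty .
\end{equation}
In the adaptive case, as $n\to\infty$ and uniformly in $k>n$ and
$\bar x\in\RR^d$,
\begin{equation}\label{eq:v}
\big\|v_k-\kappa S(\bar x)-\pi_{n,k}(v_n-\kappa S(\bar x))\big\|
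\le\kappa\max_{n\le j<k}\|S(x_j)-S(\bar x)\|+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $a_n=D_n\odot m_n$ and $G_{n+1}=\nabla f(x_n,\xi_{n+1})$, and take $n$
large. We have $\|a_n\|^2\le CP_n$ and $\|\nabla F\|^2\le CF$, hence
$F(x_n)\le CW_n$. Since
$v_{n+1}+\varepsilon\ge(1-\gamma_{n+1}q_n)(v_n+\varepsilon)$, we have
$D_{n+1}\le(1-\gamma_{n+1}q_n)^{-1/2}D_n$. Expanding $m_{n+1}^{\odot2}$ gives
\[
P_{n+1}\le\big(1-\gamma_{n+1}(2r_n-q_n/2)\big)P_n
+\gamma_{n+1}h_n\ps{a_n,G_{n+1}}+C\gamma_n^2(P_n+\|G_{n+1}\|^2).
\]
Moreover $F(x_n)\le F(x_{n-1})-\gamma_n\ps{\nabla F(x_n),a_n}+C\gamma_n^2P_n$.
Using $h_{n+1}\le h_n$, $2r_n-q_n/2\ge cr_n$ and \eqref{eq:steps}, we obtain
\begin{gather}
W_{n+1}\le W_n-c\gamma_{n+1}r_nP_n+e_{n+1},\label{eq:W}\\
e_{n+1}=\gamma_{n+1}h_n\ps{a_n,G_{n+1}-\nabla F(x_n)}
+C\gamma_n^2(W_n+\|G_{n+1}\|^2).\nonumber
\end{gather}
Here $\EE_ne_{n+1}\le C\gamma_n^2(1+W_n)$. By the Robbins--Siegmund theorem
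\cite{rs}, $W_n$ converges and $\sum_n\gamma_{n+1}r_nP_n<\infty$. By coercivity,
$(x_n)$ is bounded. The conditional variances of the increments
$\gamma_{n+1}\eta_{n+1}$ are then summable, so their series converges.

The vector on the left of \eqref{eq:v} equals
\[
\sum_{j=n}^{k-1}\pi_{j+1,k}\gamma_{j+1}q_j
\Big(\frac{p_j}{q_j}S(x_j)-\kappa S(\bar x)\Big)
+\sum_{j=n}^{k-1}\pi_{j+1,k}\gamma_{j+1}\eta^v_{j+1}.
\]
The weights of the first sum add up to $1-\pi_{n,k}\le1$. The second sum is
$o(1)$ by summation by parts, since $\pi_{j+1,k}\in[0,1]$ is monotone in $j$.
This proves \eqref{eq:v}, and shows that $(v_n)$ is bounded. Hence
$P_n\ge c\|m_n\|^2$, and the remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:vol}
There exist $n_0$ and $C_0$ with the following property. If the chain starts at
time $n_0$ from a law with a bounded density, then
$\PP(Z_n\in\cB)\le Ce^{C_0R_n}\Leb(\cB)$ for all $n\ge n_0$ and all Borel sets
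$\cB$.
\end{lemma}

\begin{proof}
Fix $\xi_{k+1}$. The map $Z_k\mapsto Z_{k+1}$ first translates $x$ by a function
of $(v,m)$. It then multiplies $v$ by $1-\gamma_{k+1}q_k$ and $m$ by
$1-\gamma_{k+1}r_k$, and translates them by functions of the new $x$. By Fubini's
theorem, taking a preimage multiplies the volume by at most
$(1-\gamma_{k+1}q_k)^{-d}(1-\gamma_{k+1}r_k)^{-d}$. This is at most
$e^{C_0\gamma_{k+1}r_k}$ for large $k$. Multiply these bounds and integrate over
the samples.
\end{proof}

\subsection{Proof of Th.~\ref{th:main} and Th.~\ref{th:deg}}

Boundedness is part of Lem.~\ref{lem:energy}. Suppose that $(R_n)$ is bounded,
and start the chain at time $n_0$ from a positive bounded density. By
Lem.~\ref{lem:vol}, for all $M,\delta>0$,
\[
\PP\big(m_n\to0,\ \sup_n\|Z_n\|\le M\big)
\le\liminf_n\PP(\|m_n\|\le\delta,\ \|Z_n\|\le M)\le C_M\delta^d .
\]
Thus $\PP_{n_0,z}(m_n\to0)=0$ for almost every $z$, hence for every $z$ by
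Th.~\ref{th:cont}. The Markov property at time $n_0$ gives Th.~\ref{th:main}-i).

We turn to convergence. If $\inf_nq_n>0$, then $r_\infty>0$. By \eqref{eq:diss}
and the Cauchy--Schwarz inequality, the oscillation of $(x_n)$ over time
intervals of any fixed length $T$ then tends to zero. Hence \eqref{eq:v} gives
$\limsup_k\|v_k-\kappa S(x_k)\|\le Ce^{-cT}$ for all $T$, and $v=\kappa S(x)$ on
$\cR$. In all cases, Th.~\ref{th:rest1} or Th.~\ref{th:rest2}, together with
Assumption~\ref{as:ss}, therefore provides almost surely a point
$(v_\star,0,x_\star)\in\cR$ with $x_\star\in\cM$.

Let $L=F(x_\star)$. Taking the limit along a subsequence gives
$W_\infty=h_\infty L$. Since $P_n\ge0$, the cluster set of $(x_n)$ is contained
in $\{F\le L\}$. It is connected, because $(x_n)$ is bounded and
$x_{n+1}-x_n\to0$. The set $\cM_L=\cM\cap\{F=L\}$ is closed, because
Assumption~\ref{as:ss} gives $\cM=\{\nabla F=0,\ \nabla^2F\succeq0\}$. It is also
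open in $\{F\le L\}$. Indeed, each of its points has an open neighborhood on
which $F\ge L$, and every point of this neighborhood where $F\le L$ belongs to
$\cM_L$. The cluster set meets $\cM_L$, so it is contained in $\cM_L$. Therefore
$F(x_n)\to L$ and $P_n\to0$, which proves \eqref{eq:conv}.

If $\cM$ is totally disconnected, the cluster set is a single point $x_\infty$.
The claim on $v_n$ follows from \eqref{eq:v} with $\bar x=x_\infty$, by letting
$k\to\infty$ and then $n\to\infty$. \qed

\subsection{Proof of Cor.~\ref{cor:nag}}

If $a<1$, then $\gamma_{n+1}r_n\asymp1/n$ and $R_n\asymp\log n\asymp\ell_n$, so
the series in (a) diverges. If $a=1$, then $R_n\asymp\log\log n$. In both cases
$R_n\to\infty$ and $\sum_n\gamma_n^2R_n^2<\infty$. As soon as $R_n\ge\alpha$,
\[
\frac{R_{n+1}}{R_n}=1+\frac{\alpha\gamma_{n+2}}{\tau_{n+1}R_n}
\le1+\frac{\gamma_{n+1}}{\tau_n}=\frac{r_n}{r_{n+1}} .
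\]
Thus Assumption~\ref{as:geo} holds, and Th.~\ref{th:main} or Th.~\ref{th:deg}
applies. \qed

\section{Proofs for Section~\ref{sec:traps}}\label{sec:pf-traps}

\subsection{Proof of Th.~\ref{th:cont}}

Fix a compact set $\cK\subset\cZ$, and set
$\epsilon_n=\gamma_n+\sum_{k>n}\gamma_k^2$. We first show that for every large
$n$ there is $\delta_n>0$ such that, for $z\in\cK$, $\|z'-z\|\le\delta_n$ and
$\cA$ asymptotic,
\begin{equation}\label{eq:late}
|\PP_{n,z}(\cA)-\PP_{n,z'}(\cA)|
\le\PP_{n,z}(\exists k:\ Z_k\notin\cK)+C\sqrt{\epsilon_n},
\end{equation}
where $C$ depends only on $\cK$.

\medskip
\noindent\textbf{(a) Biased sampling.}
Let $\cK_1$ be the set of points of $\cZ$ within distance $1$ of $\cK$. Let
$\cK_2$ be a compact set containing all the $\chi_k(\cK_1)$. On $\cK_2$, the
covariance of $U$ is uniformly positive definite and its fourth moment is
bounded. So for $M$ large, with $\bar U=U\1_{\|U\|\le M}$, the matrix
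$\Sigma(x)=\EE_\xi[U\bar U^\top]$ is uniformly positive definite on $\cK_2$. The
function $\varphi=\Sigma^{-1}(\bar U-\EE_\xi\bar U)$ is bounded on
$\cK_2\times\Xi$ and satisfies
\begin{equation}\label{eq:phi}
\EE_\xi\varphi(x,\xi)=0,\qquad\EE_\xi[U(x,\xi)\varphi(x,\xi)^\top]=I .
\end{equation}

We build two solutions of \eqref{eq:Z}. The first, $Z$, starts from $z$ and uses
samples $\xi_k$. The second, $Z'$, starts from $z'$ and uses samples $\xi_k'$.
Write $Z_k'-Z_k=\Delta_k=(\Delta_k^v,\Delta_k^m,\Delta_k^x)$ and
\[
Y_k=(Y_k^v,Y_k^m)=(\Delta_k^v/p_k,\ \Delta_k^m-b\Delta_k^x),\qquad
\rho_k=\|\Delta_k^x\|^2+\|Y_k\|^2 .
\]
Let $\sigma$ be the first $k\ge n$ such that $Z_k\notin\cK$ or
$\rho_k>\bar\rho$, and let $u_k=-KY_k\1_{k<\sigma}$. The constants $b$ and $K$
are chosen below. We then take $\bar\rho$ so small that $\|\Delta_k\|\le1$ and
$|\ps{u_k,\varphi}|\le1/2$ for $k<\sigma$. Finally, we take $n$ large and
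$\delta_n$ so small that $\rho_n\le\gamma_n^2$.

Let $w_k=\ps{u_k,\varphi(x_k',\cdot)}$ for $k<\sigma$, and $w_k=0$ afterwards.
Given the past, draw $\xi_{k+1}$ with law $\mu$. With probability
$\min(1,1+w_k(\xi_{k+1}))$, set $\xi_{k+1}'=\xi_{k+1}$. Otherwise, draw
$\xi_{k+1}'$ from the law proportional to $\max(w_k,0)\mu$. Then $Z$ has law
$\PP_{n,z}$, and the conditional law of $\xi_{k+1}'$ is $(1+w_k)\mu$.

Let $\zeta_{k+1}=U(x_k',\xi_{k+1}')-U(x_k,\xi_{k+1})$. Restricted to the event
that a second draw is made, the conditional laws of both samples are bounded by
$|w_k|\mu\le C\|u_k\|\mu$. Inserting $U(x_k',\xi_{k+1})$ and using
\eqref{eq:phi} and Assumption~\ref{as:F}-ii), we get on $\{k<\sigma\}$
\begin{equation}\label{eq:zeta}
\EE_k\zeta_{k+1}=u_k,\qquad
\EE_k\|\zeta_{k+1}\|^2\le C(\|u_k\|+\|\Delta_k\|^2).
\end{equation}

\medskip
\noindent\textbf{(b) Contraction.}
Work on $\{k<\sigma\}$ and write $\gamma=\gamma_{k+1}$. Let $d_0>0$ be a lower
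bound on $\cK_1$ for the coordinates of $(v+\varepsilon)^{\odot-1/2}$. By
\eqref{eq:Z},
\begin{align*}
\Delta_{k+1}^x-\Delta_k^x
&=-\gamma_k\big(D_k'\odot\Delta_k^m+(D_k'-D_k)\odot m_k\big)
=-\gamma_k\big(bD_k'\odot\Delta_k^x+O(\|Y_k\|)\big),\\
Y_{k+1}-Y_k
&=\gamma\big((p_k/p_{k+1})\zeta_{k+1}^v,\ h_k\zeta_{k+1}^m\big)
+O(\gamma\sqrt{\rho_k}).
\end{align*}
The second line uses $p_k/p_{k+1}=1+O(\gamma)$. The implied constants may depend
on $b$, but not on $K$. By \eqref{eq:zeta}, the terms of $\rho_{k+1}-\rho_k$
which are linear in these increments have a conditional mean at most
\[
\gamma\big(-2bd_0\|\Delta_k^x\|^2-K\min(1,h_\infty)\|Y_k\|^2
+C_b\|Y_k\|\sqrt{\rho_k}\big).
\]
Take $b=(C_\gamma+3)/d_0$. Since
$C_b\|Y_k\|\sqrt{\rho_k}\le\rho_k+C_b^2\|Y_k\|^2/4$, this expression is at most
$-(C_\gamma+3)\gamma\rho_k$ for $K$ large. The quadratic terms have a conditional
mean at most $C\gamma^2(\rho_k+\sqrt{\rho_k})$, which is at most
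$2\gamma\rho_k+C\gamma^3$ for $n$ large. Dividing by $\gamma_{k+1}$ and using
Assumption~\ref{as:coef}-i), we obtain
\[
\EE_k\frac{\rho_{k+1}}{\gamma_{k+1}}
\le\frac{\rho_k}{\gamma_k}-\rho_k+C\gamma_{k+1}^2 .
\]
Summation and Fatou's lemma give
\begin{equation}\label{eq:budget}
\EE\Big[\frac{\rho_\sigma}{\gamma_\sigma}\1_{\sigma<\infty}\Big]
+\EE\sum_{n\le k<\sigma}\rho_k\le C\epsilon_n .
\end{equation}
Hence $\PP(\sigma<\infty)\le\PP_{n,z}(\exists k:Z_k\notin\cK)+C\epsilon_n$, and
$\Delta_k\to0$ almost surely on $\{\sigma=\infty\}$. As $\cA$ is asymptotic,
\begin{equation}\label{eq:transfer}
|\PP(Z'\in\cA)-\PP_{n,z}(\cA)|\le\PP(\sigma<\infty).
\end{equation}

\medskip
\noindent\textbf{(c) Cost of the bias.}
The relative entropy of $(1+w_k)\mu$ with respect to $\mu$ is at most
$\int w_k^2\,d\mu\le C\rho_k\1_{k<\sigma}$. By the chain rule, the convexity of
relative entropy and \eqref{eq:budget}, the law of
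$(\xi_{n+1}',\dots,\xi_N')$ has relative entropy at most $C\epsilon_n$ with
respect to $\mu^{\otimes(N-n)}$, for every $N$. By Pinsker's inequality, the law
of $(\xi_k')_{k>n}$ is within $C\sqrt{\epsilon_n}$ of the product law in total
variation. Since $Z'$ is obtained by running the algorithm from $z'$ on these
samples, $|\PP(Z'\in\cA)-\PP_{n,z'}(\cA)|\le C\sqrt{\epsilon_n}$. Together with
\eqref{eq:transfer}, this proves \eqref{eq:late}.

\medskip
\noindent\textbf{End of the proof.}
Now fix any $n$, $z$ and $\theta>0$. By Lem.~\ref{lem:energy}, there is a compact
set $\cK$ with $\PP_{n,z}(\exists k:Z_k\notin\cK)\le\theta$. Choose $N\ge n$ such
that \eqref{eq:late} holds at time $N$ and $C\sqrt{\epsilon_N}\le\theta$. Run the
chains from $z$ and $z'$ with the same samples up to time $N$. The updates are
continuous in the state, so $\PP(\|Z_N'-Z_N\|>\delta_N)\to0$ as $z'\to z$. The
Markov property and \eqref{eq:late} give
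$\limsup_{z'\to z}\sup_\cA|\PP_{n,z'}(\cA)-\PP_{n,z}(\cA)|\le2\theta$. \qed

\subsection{Exit times from a trap}

Fix the starting time and the initial law of the chain, and a sequence
$\ell_n\ge1$. We say that $z_\star\in\cZ$ is \emph{$\ell$-repelling} if there are
$\delta,T,\varpi>0$ and Borel sets $\cB_n$ with $\PP(Z_n\in\cB_n)\to0$ such that,
for large $n$ and all $z\in B(z_\star,\delta)\setminus\cB_n$,
\begin{equation}\label{eq:rep}
\PP_{n,z}\big(Z_k\in B(z_\star,\delta)\text{ for }n\le k\le J(n,T\ell_n)\big)
\le1-\varpi .
\end{equation}
In this subsection, $z_\star=(v_\star,0,x_\star)$ with $x_\star\in\cT$. A
quadratic form $Q$ and its symmetric bilinear form are denoted by the same
letter.

\begin{lemma}\label{lem:cone}
There are a quadratic form $Q$, a vector $\mathbf e$ with $Q(\mathbf e)>0$, and
$\delta,\lambda,c>0$ such that, for large $n$ and $z,z'\in B(z_\star,\delta)$,
\begin{equation}\label{eq:cone}
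Q\big(z-z',g_n(z)-g_n(z')\big)\ge\lambda Q(z-z')+c\|z-z'\|^2 .
\end{equation}
If $z_\star$ is excited, one can also ensure that $\EE_nQ(\eta_{n+1})\ge c$ on
$\{Z_n\in B(z_\star,\delta)\}$.
\end{lemma}

\begin{proof}
As in \cite[Sec.~7.3]{bbhs}, consider the matrix
$H=\left[\begin{smallmatrix}-r_\infty I&h_\infty\nabla^2F(x_\star)\\
-V&0\end{smallmatrix}\right]$ acting on $(m,x)$. Its eigenvalues are the roots of
$\nu^2+r_\infty\nu+\beta_i=0$, where the $\beta_i$ are the eigenvalues of
$h_\infty V^{1/2}\nabla^2F(x_\star)V^{1/2}$. Let $(w_i)$ be corresponding
orthonormal eigenvectors. Each $\beta_i<0$ gives one root $\nu_i>0$, and all the
other roots have nonpositive real part. The linear form
\[
y_i^+=\ps{w_i,\ V^{1/2}m-(r_\infty+\nu_i)V^{-1/2}x}
\]
is a left eigenvector of $H$ for $\nu_i$. Let $2\lambda=\min_i\nu_i$. Complete
$y^+$ by linear coordinates $y^-$ in which $H$ is block diagonal. The second
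block $H^-$ has its spectrum in the closed left half-plane, so we can choose
these coordinates with $\ps{y^-,H^-y^-}\le\frac\lambda2\|y^-\|^2$. Set
\[
Q=\|y^+\|^2-\theta\|y^-\|^2-\theta'\|v\|^2,\qquad0<\theta'\le\theta\le1 .
\]
If $z_\star$ is excited, the continuity of the covariance shows that
$\EE_n\|y^+(\eta_{n+1})\|^2$ is bounded below by a positive constant for $Z_n$
near $z_\star$ and $n$ large. We fix $\theta$ small enough for the last claim to
hold.

Write $\Delta=z-z'$, and let $o(1)$ refer to $\delta\to0$, $n\to\infty$. The
$(m,x)$-part of $g_n(z)-g_n(z')$ is $H(\Delta^m,\Delta^x)+o(1)\|\Delta\|$. Its
$v$-part is $-q_n\Delta^v+O(\|\Delta^x\|)+o(1)\|\Delta\|$. Since $q_n\ge0$, the
left side of \eqref{eq:cone} minus $\lambda Q(\Delta)$ is at least
\[
\lambda\|y^+(\Delta)\|^2+\tfrac{\theta\lambda}2\|y^-(\Delta)\|^2
+\theta'\lambda\|\Delta^v\|^2-C\theta'\|\Delta^v\|\|\Delta^x\|
-o(1)\|\Delta\|^2 .
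\]
It remains to take $\theta'$ small, and then $\delta$ small and $n$ large.
\end{proof}

In the next two proofs, $Z$ and $Z'$ are two copies of the chain started at a
large time $n$, with $\delta$ given by Lem.~\ref{lem:cone}. We set
$\Delta_k=Z_k-Z_k'$, $\zeta_k=\eta_k-\eta_k'$ and $N=J(n,T\ell_n)$. We let
$\sigma$ be the first time at which one of the copies is outside
$B(z_\star,\delta)$. All constants are uniform in $n$ and in the starting points.

\begin{lemma}\label{lem:exit1}
For every initial law, an excited trap is $\ell$-repelling for
$\ell_n=\log(e+1/\gamma_n)$.
\end{lemma}

\begin{proof}
Take $\cB_n=\varnothing$ and $T=\max(1,2/\lambda)$. Let the copies be independent
and start from the same point $z\in B(z_\star,\delta)$. Then $\PP(\sigma>N)$ is
the square of the left side of \eqref{eq:rep}. It suffices to bound
$\PP(\sigma\le N)$ from below, and we may assume that $\PP(\sigma>N)\ge1/2$.

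On $\{k<\sigma\}$ we have $\EE_k\zeta_{k+1}=0$, $\EE_k\|\zeta_{k+1}\|^4\le C$
and, by independence, $\EE_kQ(\zeta_{k+1})\ge2c$. Write $\gamma=\gamma_{k+1}$ and
$I_{k+1}=Q(\Delta_{k+1})-(1+2\lambda\gamma)Q(\Delta_k)$. Then
\[
|I_{k+1}|\le C\big(\gamma\|\Delta_k\|^2+\gamma\|\Delta_k\|\|\zeta_{k+1}\|
+\gamma^2\|\zeta_{k+1}\|^2\big).
\]
Using \eqref{eq:cone} and the boundedness of $\Delta_k$, we get
\[
\EE_kI_{k+1}\ge c(\gamma\|\Delta_k\|^2+\gamma^2),\qquad
\EE_kI_{k+1}^2\le C(\gamma^2\|\Delta_k\|^2+\gamma^4)\le C_1\gamma\,\EE_kI_{k+1}.
\]
Let $\Lambda_k=\prod_{j=n+1}^k(1+2\lambda\gamma_j)$ and
$Y_k=Q(\Delta_k)/(4C_1\gamma_n\Lambda_k)$. Then $Y_n=0$ and
$Y_{k+1}-Y_k=I_{k+1}/(4C_1\gamma_n\Lambda_{k+1})$. Thus, on $\{k<\sigma\}$,
\[
\EE_k(Y_{k+1}-Y_k)^2\le\tfrac14\EE_k(Y_{k+1}-Y_k).
\]
The function $\psi(y)=y/(1+|y|)$ satisfies
\[
|\psi(y+u)-\psi(y)-\psi'(y)u|\le2\psi'(y)u^2\qquad(y,u\in\RR).
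\]
To check this, take $y\ge0$ by symmetry. The remainder divided by $\psi'(y)$
equals $-u^2/(1+y+u)$ if $y+u\ge0$, and $-y^2+s(s-2y-y^2)/(1+s)$ if $y+u=-s<0$.
It follows that, on $\{k<\sigma\}$,
\begin{equation}\label{eq:sub}
\EE_k\psi(Y_{k+1})-\psi(Y_k)\ge\tfrac12\psi'(Y_k)\EE_k(Y_{k+1}-Y_k)
\ge c\,\psi'(Y_k)\frac{\gamma_{k+1}^2}{\gamma_n\Lambda_{k+1}} .
\end{equation}

Let $n\le k<J(n,1)$. By \eqref{eq:steps},
$\gamma_{k+1}/(\gamma_n\Lambda_{k+1})\ge c$. Before $\sigma$ we have
$\EE_j\|\Delta_{j+1}\|^2\le(1+C\gamma_{j+1})\|\Delta_j\|^2+C\gamma_{j+1}^2$, so
$\EE[\|\Delta_k\|^2\1_{k<\sigma}]\le C\gamma_n$ and
$\EE[|Y_k|\1_{k<\sigma}]\le C_2$. Hence
$\PP(k<\sigma,\ |Y_k|\le4C_2)\ge1/4$. Summing \eqref{eq:sub} over $n\le k<N$
gives $\EE\psi(Y_{N\wedge\sigma})\ge c_1>0$.

Finally, $\Lambda_N\ge e^{\lambda(\tau_N-\tau_n)}\ge\gamma_n^{-2}$, so
$|Y_N|\le C\gamma_n$ on $\{\sigma>N\}$. As $\psi\le1$, we conclude that
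$\PP(\sigma\le N)\ge c_1-C\gamma_n\ge c_1/2$.
\end{proof}

\begin{lemma}\label{lem:exit2}
Suppose that $R_n\to\infty$ and that the chain starts at time $n_0$ from a
bounded density. Then $z_\star$, excited or not, is $\ell$-repelling for
$\ell_n=R_n$.
\end{lemma}

\begin{proof}
Take $T=(C_0+1)/\lambda$ and $\varpi=1/4$. Let $\cB_n$ be the set of points of
$B(z_\star,\delta)$ at which \eqref{eq:rep} fails. Let $z,z'\in\cB_n$ with
$z-z'=t\mathbf e\ne0$, and run the two copies from these points with the
\emph{same} samples. Then $\PP(\sigma>N)>1/2$, and
$\EE_k\|\zeta_{k+1}\|^2\le C\|\Delta_k\|^2$ on $\{k<\sigma\}$.

Let $C_g$ be a common Lipschitz constant of the $g_k$ on the ball. With $c$ as in
\eqref{eq:cone}, let $K=\max(\|\mathbf e\|^2/Q(\mathbf e),\,C_g/c)$. Let
$\sigma'$ be the minimum of $\sigma$ and of the first $k$ such that
$2KQ(\Delta_k)\le\|\Delta_k\|^2$. Set $\omega_k=\|\Delta_k\|^2/Q(\Delta_k)$ and,
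for $k<\sigma'$, $u_{k+1}=(\Delta_{k+1}-\Delta_k)/\|\Delta_k\|$. For such $k$, we
have $\EE_k\|u_{k+1}\|^2\le C\gamma_{k+1}^2$, and \eqref{eq:cone} gives
\begin{align*}
Q(\Delta_{k+1})/Q(\Delta_k)-1
&\ge2\gamma_{k+1}(\lambda+c\omega_k)+M_{k+1}-C\|u_{k+1}\|^2,\\
\|\Delta_{k+1}\|^2/\|\Delta_k\|^2-1
&\le2\gamma_{k+1}C_g+M_{k+1}'+\|u_{k+1}\|^2 .
\end{align*}
Here $M_{k+1}$ and $M_{k+1}'$ are martingale increments with conditional
variances at most $C\gamma_{k+1}^2$. Both left sides are
$O(\|u_{k+1}\|+\|u_{k+1}\|^2)$. Since $\sum_{k>n}\gamma_k^2\to0$, the sum of the
$\|u_{k+1}\|^2$ and the suprema of the two stopped martingales tend to zero in
probability as $n\to\infty$. So for large $n$, with probability at least $3/4$,
all integers $n\le i\le k\le\sigma'$ satisfy $Q(\Delta_k)>0$ and
\[
\log\frac{Q(\Delta_k)}{Q(\Delta_i)}
\ge2\sum_{j=i}^{k-1}\gamma_{j+1}(\lambda+c\omega_j)-\frac14,\qquad
\log\frac{\|\Delta_k\|^2}{\|\Delta_i\|^2}\le2C_g(\tau_k-\tau_i)+\frac14 .
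\]
On this event, given $k\le\sigma'$, let $i\le k$ be the last index with
$\omega_i\le K$. Subtracting the two bounds gives
$\log(\omega_k/\omega_i)\le2C_g\gamma_{i+1}+1/2<\log2$. Thus $\omega_k<2K$, and
$\sigma'=\sigma$. This event meets $\{\sigma>N\}$, and on the intersection
\[
C\ge Q(\Delta_N)\ge t^2Q(\mathbf e)\,e^{2\lambda TR_n-1/4}.
\]
Each line parallel to $\mathbf e$ therefore meets $\cB_n$ in a set of diameter at
most $Ce^{-\lambda TR_n}$. By Fubini's theorem and Lem.~\ref{lem:vol},
$\PP(Z_n\in\cB_n)\le Ce^{-R_n}\to0$.
\end{proof}

\subsection{Energy spent in the excursions}

\begin{lemma}\label{lem:cost}
Almost surely, for every open set $\cO\supset\cR$ there is $c>0$ such that, for
all large $n$,
\[
Z_n\notin\cO\quad\Longrightarrow\quad
\sum_{n\le k<J(n,1)}\gamma_{k+1}\|m_k\|^2\ge c .
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, these sums tend to zero and
$Z_n\to(v,m,x)\notin\cO$. By Lem.~\ref{lem:energy},
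$\|m_k-m_j\|\le C|\tau_k-\tau_j|+o(1)$ as $j,k\to\infty$. Hence, along this
subsequence, $m_k\to0$ uniformly for $n\le k\le J(n,1)$, and then $x_k\to x$
uniformly. Summing the recursion for $m_k$ over this range gives
$h_\infty\nabla F(x)=0$. Thus $(v,m,x)\in\cR$, a contradiction.
\end{proof}

The next lemma uses the cross term $\ps{\nabla F(x),m}$, a standard companion of
the \L ojasiewicz inequality for second order systems \cite{hj}.

\begin{lemma}\label{lem:loj}
Under Assumption~\ref{as:geo}-ii),
$\sum_n\gamma_{n+1}r_nR_n\|m_n\|^2<\infty$ almost surely.
\end{lemma}

\begin{proof}
Write $h_n=h$, $L=W_\infty/h$ and $H_n=W_n-W_\infty$. Each cluster point $x$ of
$(x_n)$ satisfies $F(x)\le L$, and has a neighborhood on which
$F-L\le C\|\nabla F\|^\beta$ with $\beta\in(1,2)$. This is clear if $F(x)<L$ or
$\nabla F(x)\ne0$, and it is assumed otherwise. By compactness, for some
$\beta\in(1,2)$ and all large $n$,
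\begin{equation}\label{eq:H}
H_n\le C(\|m_n\|^2+\|\nabla F(x_n)\|^\beta+\gamma_n).
\end{equation}
Set $u_n=\gamma_{n+1}r_nR_n$, $A_N=\sum_{n<N}u_n\|m_n\|^2$ and
$A_N'=\sum_{n<N}u_n\|\nabla F(x_n)\|^2$.

Since $\sum_n\gamma_n^2R_n^2<\infty$, the series $\sum_nR_ne_{n+1}$ converges
almost surely, where $e_{n+1}$ is defined after \eqref{eq:W}. By \eqref{eq:W} and
summation by parts, $-H_N\le\sum_{n\ge N}e_{n+1}=o(1/R_N)$. Now multiply
\eqref{eq:W} by $R_n$ and sum by parts, using $R_n-R_{n-1}=\gamma_{n+1}r_n$. With
\eqref{eq:H} and \eqref{eq:diss}, this gives
\[
A_N\le C+C\sum_{n<N}\gamma_{n+1}r_n\|\nabla F(x_n)\|^\beta
\le C+C(A_N')^{\beta/2}.
\]
The last step is H\"older's inequality, with
$\sum_n\gamma_{n+1}r_nR_n^{-\beta/(2-\beta)}<\infty$.

The bounded sequence $T_n=\ps{\nabla F(x_n),m_n}$ satisfies
\[
\frac{T_{n+1}-T_n}{\gamma_{n+1}}\ge\frac h2\|\nabla F(x_n)\|^2
-C\|m_n\|^2-C\|m_{n+1}\|^2+\ps{\nabla F(x_n),\eta_{n+1}^m}.
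\]
Multiply by $u_n$ and sum. The sequences $(r_nR_n)$ and $(u_n)$ are eventually
non-increasing. Hence the left side has bounded partial sums, the martingale
converges, and $\sum_{n<N}u_n\|m_{n+1}\|^2\le A_N+C$. So $A_N'\le C+CA_N$. As
$\beta<2$, the two bounds imply that $(A_N)$ is bounded.
\end{proof}

\begin{proposition}\label{prop:win}
Let $1\le\ell_n\uparrow\infty$ satisfy $\ell_k-\ell_n\le C(\tau_k-\tau_n)$ for
$k\ge n$. Suppose that one of the conditions (a), (b), (c) of Th.~\ref{th:deg}
holds for this sequence. Let $\cS$ be a deterministic set of $\ell$-repelling
points $(v,0,x)$ with $x\in\cT$. Then, almost surely, $\cR\not\subset\cS$.
\end{proposition}

\begin{proof}
Each $z\in\cS$ comes with a radius $\delta_z$, and countably many of the balls
$B(z,\delta_z/2)$ cover $\cS$. Since $\cR$ is compact, it suffices to fix a
finite union $\cU$ of such balls and to prove that almost surely
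$\cR\not\subset\cU$. Let $\delta$ and $\varpi$ be positive lower bounds, and
$T\ge1$ an upper bound, for the corresponding constants in \eqref{eq:rep}. Let
$\cB_n$ be the union of the corresponding exceptional sets.

\medskip
\noindent\emph{Step 1: windows.}
Fix an integer $K\ge1$ such that $\|v-\kappa S(x)\|\le K\delta/8$ on $\cU$. Take
$n_1$ large and define $n_{i+1}=J(n_i,T\ell_{n_i})$ and $N_j=n_{jK}$ for
$j\geq1$. The \emph{block} $[N_j,N_{j+1}]$ consists of $K$ \emph{windows}
$[n_i,n_{i+1}]$. Since $\ell_{n_{i+1}}\le C\ell_{n_i}$,
\begin{equation}\label{eq:block}
1\le\tau_{N_{j+1}}-\tau_{N_j}\le C\ell_{N_j}.
\end{equation}
The deterministic sequence $k\mapsto\pi_{N_j,k}$ is monotone with values in
$[0,1]$. So block $j$ contains a deterministic window $[s_j,t_j]$ on which it
varies by at most $1/K$.

Let $\nu=2$ in case (b) and $\nu=1$ otherwise. Then
$\sum_n\gamma_{n+1}r_n/\ell_n^\nu=\infty$. In case (c), this holds because
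$R_n\to\infty$, so that $\sum_n(R_n-R_{n-1})/R_n=\infty$. By \eqref{eq:block} and
monotonicity, block $j$ contributes at most $Cr_{N_j}\ell_{N_j}^{1-\nu}$ to this
series. The bounded weights $w_j=r_{N_{j+2}}\ell_{N_{j+2}}^{1-\nu}$ therefore
have an infinite sum.

\medskip
\noindent\emph{Step 2: the chain moves in many windows.}
Let $X_j=0$ if $Z_{s_j}\in\cU$ and $\|Z_k-Z_{s_j}\|<\delta/2$ for all
$k\in[s_j,t_j]$, and let $X_j=1$ otherwise. Let $b_j$ be the indicator of
$\{Z_{s_j}\in\cB_{s_j}\}$. By \eqref{eq:rep},
$\EE_{s_j}X_j\ge\varpi(1-b_j)$ for large $j$. Since $\EE b_j\to0$, the averages
$\sum_{j\le i}w_jb_j/\sum_{j\le i}w_j$ tend to zero in $L^1$, hence almost surely
along a subsequence. Thus $\sum_jw_j\EE_{s_j}X_j=\infty$ almost surely. By the
conditional Borel--Cantelli lemma, a series of uniformly bounded nonnegative
adapted variables diverges almost surely on the event where the series of their
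conditional means diverges. Therefore
\begin{equation}\label{eq:many}
\sum_jw_jX_j=\infty\qquad\text{almost surely.}
\end{equation}

\medskip
\noindent\emph{Step 3: if $\cR\subset\cU$, it moves in few windows.}
Fix an outcome with $\cR\subset\cU$ at which the preceding lemmas apply. Let
$\theta>0$, and let $\cO$ be an open set with
$\cR\subset\cO\subset\cU\cap\{\|m\|<\theta\}$. Say that block $j$ is of
\emph{type 1} if $Z_k\notin\cO$ for some $k$ in the block. Say that it is of
\emph{type 2} if it is not of type 1 and $\|Z_k^x-Z_{N_j}^x\|>\theta$ for some
$k$ in the block.

If block $j$ is of neither type, apply \eqref{eq:v} with $n=N_j$ and
$\bar x=Z_{N_j}^x$. By the choice of the window, for $k\in[s_j,t_j]$,
\[
\|Z_k-Z_{s_j}\|\le\delta/8+C\theta+o(1).
\]
We fix $\theta$ so small that $X_j=0$ for all such large $j$.

For a late block of type 1, Lem.~\ref{lem:cost} and \eqref{eq:block} give
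\[
\sum_{N_j\le k<N_{j+2}}\gamma_{k+1}r_k\|m_k\|^2\ge c\,r_{N_{j+2}}\ge cw_j .
\]
By \eqref{eq:diss}, the weights of these blocks are summable.

For a block of type 2,
$\theta\le C\sum_{N_j\le k<N_{j+1}}\gamma_{k+1}\|m_k\|$. By the Cauchy--Schwarz
inequality and \eqref{eq:block},
\[
\sum_{N_j\le k<N_{j+1}}\gamma_{k+1}\|m_k\|^2\ge c/\ell_{N_j}.
\]
The weights of these blocks are summable by \eqref{eq:diss} in case (b), and by
Lem.~\ref{lem:loj} in case (c). In case (a), the $x$-projection of $\cR$ is
compact. If it is not contained in $\cT$, then $\cR\not\subset\cS$ already, and
we may discard this outcome. Otherwise it is totally disconnected, so it splits
into finitely many disjoint compact sets of diameter less than $\theta/2$. We can
then choose $\cO$ so that its $x$-projection lies in finitely many sets of
diameter less than $\theta$, at positive distances from each other. Since
$Z_{k+1}-Z_k\to0$, only finitely many blocks are of type 2.

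Thus $\sum_jw_jX_j<\infty$ almost surely on $\{\cR\subset\cU\cap\cS\}$. By
\eqref{eq:many}, this event is negligible, which is all that the covering
argument requires.
\end{proof}

\subsection{Proof of Th.~\ref{th:rest1} and Th.~\ref{th:rest2}}

The sequence $\ell_n=\log(e+1/\gamma_n)$ satisfies the growth condition of
Prop.~\ref{prop:win} by \eqref{eq:steps}. Th.~\ref{th:rest2} follows from
Lem.~\ref{lem:exit1} and Prop.~\ref{prop:win}, with $\cS$ the set of excited
traps.

For Th.~\ref{th:rest1}, take $\ell_n=R_n$. Then
$R_k-R_n\le r_0(\tau_k-\tau_n)$ and $\sum_n\gamma_{n+1}r_n/R_n=\infty$, so
Assumption~\ref{as:geo} gives (a) or (c). Let $\cA$ be the set of bounded
sequences in $\cZ$ whose distance to the closed set
\[
\{(v,0,x)\in\cZ:\ \nabla F(x)=0,\ \nabla^2F(x)\succeq0\}
\]
has lower limit zero. This set is asymptotic. Start the chain at time $n_0$ from
a positive bounded density. By Lem.~\ref{lem:exit2} and Prop.~\ref{prop:win},
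applied with $\cS=\{(v,0,x)\in\cZ:x\in\cT\}$, the event $\cA$ is almost sure.
Hence $\PP_{n_0,z}(\cA)=1$ for almost every $z$, and for every $z$ by
Th.~\ref{th:cont}. The Markov property at time $n_0$ completes the proof. \qed

\end{document}
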